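# Measuring Confounding with Fewer Samples than Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When causal mechanisms are generically oriented, observational data reveal how much of a regression vector is due to hidden common causes. This *confounding strength* is known to be consistently estimable when the ratio $d/n$ of dimension to sample size stays below one. No rate was known, and the case $d\ge n$ was left open. We settle both questions for Gaussian data with a well-conditioned covariance. First, we find the minimax rate for detecting confounding, up to constants, in terms of $n$, $d$ and the anisotropy of the covariance. At fixed anisotropy, detection becomes possible at $n\asymp d^{2/3}$. Second, for every limit of $d/n$ and every nondegenerate population spectrum, we show that the optimal error for confounding strength is $d^{-\min\{1/2,\omega\}+o(1)}$, where $\omega$ is a harmonic measure determined by the spectrum. This exponent is attained without knowing the spectrum. Finally, consistent estimation is possible exactly when $n\ge d^{1-o(1)}$. Both the upper and the lower bounds rest on a second-moment inequality for trace functionals of high degree.

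## 1 Introduction

A regression model can predict well and still misjudge every intervention, because hidden variables may drive both the predictors and the target. In general no amount of observational data exposes this. The principle of independent mechanisms offers a way out in high dimensions. A causal coefficient vector should be generically oriented relative to the covariance of the predictors, whereas a confounded one is not. This paper asks how many samples are needed to see the difference.

We work in the model of Janzing & Schölkopf (2018b),
$$z\sim N(0,I_l),\qquad x=Mz\in\mathbb R^d,\qquad y=\beta^\top x+\alpha^\top z+e,\tag{1.1}$$
where $e\sim N(0,\sigma^2)$ is independent noise and $z$ is hidden. The vectors $\alpha,\beta$ are drawn once, independently, from rotation-invariant laws. We then observe $n$ independent copies of $(x,y)$. Let $\Sigma=MM^\top$, and let $\tilde\beta$ be the population regression vector of $y$ on $x$. The *confounding strength* of Janzing & Schölkopf (2018a), and its analogue for explained variance, are
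$$\zeta=\frac{\|\tilde\beta-\beta\|^2}{\|\beta\|^2+\|\tilde\beta-\beta\|^2},\qquad \zeta_\Sigma=\frac{\|\tilde\beta-\beta\|_\Sigma^2}{\|\beta\|_\Sigma^2+\|\tilde\beta-\beta\|_\Sigma^2}.$$
Both vanish exactly when regression recovers the causal vector. Liu & Chan (2018) detect confounding through a spectral moment, and Janzing (2019) uses an estimate of $\zeta$ to tune ridge regression for causal prediction.

Finite samples are the main obstacle. Janzing & Schölkopf (2018b) observe that their method cannot tell confounding from overfitting. Rendsburg et al. (2022) prove that it is generally inconsistent when $d/n\to\gamma\in(0,1)$, and they construct a consistent correction. They exclude $\gamma\ge1$, because $\zeta$ involves $\operatorname{tr}\Sigma^{-1}$ and the sample covariance is then singular or nearly so.

Jambulapati et al. (2023) analyze the trace method (Janzing et al., 2010). They treat a trace statistic as a function of a Haar rotation, control it through its gradient, and pass from linear trace functionals to those of higher degree. Their subject is the direction of an unconfounded relation. We adapt their gradient argument to confounding in Lemma 2.3. We also use trace functionals of a different form, and we let the degree grow like $\log d$.

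Our first contribution (Theorem 2.2) is the minimax rate for testing $\zeta=0$ and for estimating $\zeta_\Sigma$. If the eigenvalues of $\Sigma$ have variance at least $v$, this rate is
$$\delta=\min\Big\{1,\ \frac1{\sqrt{vd}}+\frac1{v\sqrt n}+\frac d{v\,n^{3/2}}\Big\}.\tag{1.2}$$

Our second contribution (Theorems 3.2 and 3.3) concerns $\zeta$ itself. Suppose the eigenvalues lie in $J=[h,1]$ and have distribution $\nu$. Let $\omega(\nu,\gamma)$ be the probability that planar Brownian motion started at $0$ reaches
$$\Big\{w\in\mathbb C:\ \gamma\int\frac{\lambda^2\,d\nu(\lambda)}{|w-\lambda|^2}\le1\Big\}\tag{1.3}$$
before it hits $J$. The optimal error exponent at $\nu$ is $\min\{1/2,\omega(\nu,\gamma)\}$. Thus the rate $d^{-1/2}$ survives past $\gamma=1$, up to a threshold that depends on the spectrum, and deteriorates beyond it.

Several ingredients come from earlier work. The unbiased moment estimators are due to Li et al. (2014) and Kong & Valiant (2017). Kong & Valiant (2018) estimate $\tilde\beta^\top\Sigma^p\tilde\beta$ from few samples, and find a similar $d^{1-o(1)}$ requirement for explained variance. Deitmar (2025) estimates the population Stieltjes transform inside the region (1.3) with error nearly $1/n$. Harmonic measure is the classical exponent for analytic continuation (see Trefethen, 2020), and the pairing of polynomial approximation with moment matching goes back to Lepski et al. (1999). These works do not give the lower bounds needed here, which must hold near every spectrum and must account for the response $y$.

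Section 2 develops the trace conditions and settles detection. Section 3 treats confounding strength, and Section 4 evaluates the exponent in examples.

## 2 Trace Method for Confounding

### 2.1 The optimal rate of detection

Write $\tau=\operatorname{tr}/d$, $m_p=\tau(\Sigma^p)$ and $v_\Sigma=m_2-m_1^2$, and let $\nu_\Sigma$ be the empirical distribution of the eigenvalues of $\Sigma$. Put $\alpha'=\Sigma^{-1/2}M\alpha$, a rotation-invariant vector in $\mathbb R^d$, and
$$a=\|\beta\|^2,\qquad b=\|\alpha'\|^2,\qquad s^2=\sigma^2+\|\alpha\|^2-b.$$
Then $\tilde\beta=\beta+\Sigma^{-1/2}\alpha'$. Given $\alpha$ and $\beta$, the residual $y-\tilde\beta^\top x$ is $N(0,s^2)$ and independent of $x$.

**Definition 2.1 (Confounded linear model).** Fix $h\in(0,1)$ and $\kappa\ge1$. The class $\mathcal M$ consists of the models (1.1) in which the eigenvalues of $\Sigma$ lie in $J=[h,1]$, $a+b>0$ almost surely, and $\mathbb E[s^2/(a+b)]\le\kappa$. The subclass $\mathcal M(v)$ also requires $v_\Sigma\ge v$.

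Risks are averaged over $\alpha,\beta$ and the sample. Throughout, $d$ is sufficiently large. Constants in this section depend only on $h$ and $\kappa$ unless indicated. We call a test *$\varepsilon$-wrong* if it rejects while $\zeta=0$ or accepts while $\zeta\ge\varepsilon$.

**Theorem 2.2.** *For all $n\ge1$ and $0<v\le(1-h)^2/5$, with $\delta$ as in (1.2),*
$$\inf_{\hat\zeta_\Sigma}\ \sup_{\mathcal M(v)}\mathbb E|\hat\zeta_\Sigma-\zeta_\Sigma|\asymp\delta .$$
*For every $\varepsilon>0$, some test is $\varepsilon$-wrong with probability $O(\delta/\varepsilon)$ throughout $\mathcal M(v)$. If $\varepsilon\le c\delta$, every test is $\varepsilon$-wrong with probability at least $1/4$ in some model of $\mathcal M(v)$.*

We begin with the trace condition that holds under confounding.

**Lemma 2.3.** *For symmetric $D$, conditionally on $(a,b,s)$,*
$$\mathbb E\,\tilde\beta^\top D\tilde\beta=a\,\tau(D)+b\,\tau(D\Sigma^{-1}),\qquad \operatorname{Var}(\tilde\beta^\top D\tilde\beta)\lesssim(a+b)^2\tau(D^2)/d .$$

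*Proof.* Write $\beta=\sqrt a\,Ue_1$ and $\alpha'=\sqrt b\,U'e_1$ with independent Haar matrices $U,U'$. The mean follows from $\mathbb E\,Ue_1e_1^\top U^\top=I/d$. The gradient with respect to either $Ue_1$ or $U'e_1$ has squared norm at most $4(a+b)\|D\tilde\beta\|^2/h$. Also $\mathbb E\|D\tilde\beta\|^2\le(a+b)\tau(D^2)/h$. Now apply the Poincaré inequality on a product of two spheres, whose constant is $1/(d-1)$. ∎

The next inequality will be applied to the rows of the data for upper bounds, and to the columns for lower bounds.

**Lemma 2.4.** *Let $Y_1,Y_2,\dots$ be independent centered real symmetric matrices with $\mathbb E\,Y_{jk}Y_{j'k'}=\delta_{jj'}\delta_{kk'}+\delta_{jk'}\delta_{kj'}$, such as $zz^\top-I$ for standard Gaussian $z$. Let $D_1,\dots,D_\ell$ be complex diagonal matrices with $|(D_r)_{jj}|\le g_j$. For complex weights $w_{\mathbf i}$ on tuples of distinct indices,*
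$$\mathbb E\Big|\sum_{\mathbf i}w_{\mathbf i}\operatorname{tr}(Y_{i_1}D_1\cdots Y_{i_\ell}D_\ell)\Big|^2\le2\ell\,\|w\|_2^2\Big(\sum_jg_j^2+2\ell\max_jg_j^2\Big)^\ell .$$

*Proof.* Two terms are orthogonal unless their tuples differ by a permutation $\pi$. For each $\pi$ we have $\sum_{\mathbf i}|w_{\mathbf i}w_{\mathbf i\circ\pi}|\le\|w\|_2^2$. It remains to sum the absolute covariances over $\pi$.

Each $Y$ has a row end and a column end, and the trace joins the $2\ell$ ends by a perfect matching $P_0$. Choose $\pi$ and, for each matrix, one of the two terms in its covariance. This choice identifies the ends of the second trace with those of the first, and so produces a second matching $P$. It contributes a product over the cycles of $P_0\cup P$, in which a cycle with $2r$ edges gives at most $\sum_jg_j^{2r}$ in modulus.

Given $P$, the identification is determined by the image of one end, since the trace is a single cycle. So each $P$ occurs at most $2\ell$ times. By Wick's formula, the sum of the bounding products over all $P$ equals $\mathbb E\,G^\ell$, where $G=\sum_jg_j^2z_j^2$. Gaussian integration by parts gives $\mathbb E\,G^{r+1}\le(\sum_jg_j^2+2r\max_jg_j^2)\,\mathbb E\,G^r$, and the claim follows. ∎

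Let $\hat m_j$ be the average of $\tau(x_{i_1}x_{i_1}^\top\cdots x_{i_j}x_{i_j}^\top)$ over tuples of distinct samples, with $\hat m_0=1$. For a polynomial $p(\lambda)=\sum_jp_j\lambda^j$, put $\hat\tau(p)=\sum_jp_j\hat m_j$.

**Lemma 2.5.** *Let $\Gamma$ be a contour enclosing $J$, and let $\deg p=k\le n/2$. Then*
$$\|\hat\tau(p)-\tau(p(\Sigma))\|_{L^2}\le\frac{C_\Gamma}d\max_\Gamma|p|\sum_{r=1}^k\sqrt r\,\max_{w\in\Gamma}\Big(\frac{d\int\lambda^2|w-\lambda|^{-2}d\nu_\Sigma+C_\Gamma r}{n-r}\Big)^{r/2}.$$
*In particular, for fixed $p$ the error is $O_p\big(d^{-1}\sum_{r=1}^k(d/n)^{r/2}\big)$, with a constant depending on $p$.*

*Proof.* Take $\Sigma$ diagonal and write $x_ix_i^\top=\Sigma+\tilde Y_i$, where $\tilde Y_i=\Sigma^{1/2}Y_i\Sigma^{1/2}$. Let $G_w=(w-\Sigma)^{-1}$. The part of $\hat\tau(p)$ of degree $r$ in the $\tilde Y_i$ is the average over distinct tuples of
$$\frac1{2\pi\mathrm i}\oint_\Gamma p(w)\,\tau(G_w\tilde Y_{i_1}G_w\cdots\tilde Y_{i_r}G_w)\,dw .$$
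This is checked on monomials by expanding $G_w$ at infinity. The part of degree zero is $\tau(p(\Sigma))$. To the other parts apply Lemma 2.4 with $g_j=\lambda_j/|w-\lambda_j|$ and $\|w\|_2^2\le(n-r)^{-r}$. The one extra resolvent costs a factor $1/\operatorname{dist}(\Gamma,J)$. ∎

*Proof of Theorem 2.2, upper bounds.* We may assume $n\ge6$, since otherwise $\delta=1$. Let $f_p=\tilde\beta^\top\Sigma^p\tilde\beta$ and
$$\Delta=m_1m_3-m_2^2=\tfrac12\iint\lambda\lambda'(\lambda-\lambda')^2\,d\nu_\Sigma\,d\nu_\Sigma\ge h^2v_\Sigma .$$
By Lemma 2.3, the combinations $m_1f_3-m_2f_2$ and $m_3f_2-m_2f_3$ have conditional means $a\Delta$ and $b\Delta$. Their matrices are $\Sigma^2(m_1\Sigma-m_2I)$ and $\Sigma^2(m_3I-m_2\Sigma)$. Both satisfy $\tau(D^2)\lesssim v_\Sigma$, because $0\le m_3-m_1m_2\le2v_\Sigma$. Their standard deviations are therefore $O((a+b)\sqrt{v_\Sigma/d})$.

To estimate $f_2$ and $f_3$, take three disjoint blocks of $n'=\lfloor n/3\rfloor$ samples. Let $\hat g_1,\hat g_2$ be the means of $yx$ on the first two blocks, and let $\hat\Sigma$ be the mean of $xx^\top$ on the third. Given $\alpha$ and $\beta$, the estimators $\hat f_2=\hat g_1^\top\hat g_2$ and $\hat f_3=\hat g_1^\top\hat\Sigma\hat g_2$ are unbiased. With $V=\operatorname{Var}y\le2(a+b)+s^2$, we have
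$$\operatorname{Cov}\hat g_j\preceq\frac{2V}{n'}I,\qquad \mathbb E\|\hat g_j\|^2\le V\Big(1+\frac{2d}{n'}\Big),\qquad \operatorname{Var}(u^\top\hat\Sigma u')\le\frac{2\|u\|^2\|u'\|^2}{n'}.$$
By the law of total variance, both estimators have standard deviation $O(V\delta_0)$, where $\delta_0=n^{-1/2}(1+d/n)$. By Lemma 2.5, the estimators $\hat m_1,\hat m_2,\hat m_3$, here clipped to $[0,1]$, have error $O(\delta_0)$. Since $f_2,f_3\le V$, the quantities
$$\hat a=(\hat m_1\hat f_3-\hat m_2\hat f_2)_+,\qquad \hat b=(\hat m_3\hat f_2-\hat m_2\hat f_3)_+\tag{2.1}$$
estimate $a\Delta$ and $b\Delta$ with conditional mean error $O\big((a+b+s^2)\delta_0+(a+b)\sqrt{v_\Sigma/d}\big)$.

For nonnegative numbers with $A+B>0$, and with $0/0=0$,
$$\Big|\frac{B'}{A'+B'}-\frac B{A+B}\Big|\le\frac{|A-A'|+|B-B'|}{A+B}.\tag{2.2}$$
Apply Lemma 2.3 to $\beta$ and $\alpha'$ separately and use (2.2). Up to mean error $O(d^{-1/2})$, this gives
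$$\zeta_\Sigma=\frac b{am_1+b},\qquad \zeta=\frac{b\,\tau(\Sigma^{-1})}{a+b\,\tau(\Sigma^{-1})}.\tag{2.3}$$
By (2.2) again, $\hat\zeta_\Sigma=\hat b/(\hat m_1\hat a+\hat b)$ has risk $O(\delta)$. Since $h\zeta\le\zeta_\Sigma\le\zeta/h$, Markov's inequality gives the claim for the test that rejects when $\hat\zeta_\Sigma\ge h\varepsilon/2$. ∎

The same argument shows that for any estimator $\hat\tau\in[1,1/h]$,
$$\hat\zeta=\frac{\hat b\hat\tau}{\hat a+\hat b\hat\tau}\qquad\text{satisfies}\qquad \mathbb E|\hat\zeta-\zeta|\lesssim\delta+\mathbb E|\hat\tau-\tau(\Sigma^{-1})| .\tag{2.4}$$

### 2.2 Lower bounds from trace functionals

We move the parameters along a path and represent the derivative of the data distribution by a trace functional of the hidden variables. Lemma 2.4 then bounds its size.

Take $l=d$, $\sigma=s$ and $M=U\Lambda^{1/2}$, with $U$ Haar and $\Lambda=\operatorname{diag}(\lambda_i)$. Let $\beta\sim N(0,\bar aI/d)$ and $\alpha\sim N(0,\bar bI/d)$. If $\lambda_i\in J$, $\bar a\ge4$ and $s\le1$, this is a mixture of models in $\mathcal M$.

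Let $X$ be the $n\times d$ design, $K=XX^\top$ its Gram matrix, and $\mathbf y$ the response vector. By rotation invariance, the law of $X$ given $(K,\mathbf y)$ does not depend on the parameters. So it suffices to compare laws of $(K,\mathbf y)$. For any integer $L\ge1$ we can write
$$K=\sum_{i=1}^d\lambda_iz_iz_i^\top,\qquad \mathbf y=\sum_{i=1}^dg_iz_i+\frac s{\sqrt L}\sum_{r=1}^L\xi_r .$$
Here $z_i,\xi_r\sim N(0,I_n)$ and $g_i\sim N(0,c_i)$ are independent, with $c_i=(\bar a\lambda_i+\bar b)/d$.

For symmetric $\Theta$ and $u\in\mathbb R^n$, put $\mathbf e=\exp(\mathrm i\operatorname{tr}\Theta K+\mathrm iu^\top\mathbf y)$ and $R_i=(I+c_iuu^\top-2\mathrm i\lambda_i\Theta)^{-1}$. The characteristic function is $\varphi=\mathbb E\,\mathbf e=e^{-s^2\|u\|^2/2}\prod_i(\det R_i)^{1/2}$. Along a path of parameters,
$$2\,\partial_t\log\varphi=-(s^2)'\|u\|^2-\sum_ic_i'\,u^\top R_iu+\sum_i\lambda_i'\operatorname{tr}(2\mathrm i\Theta R_i).\tag{2.5}$$

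Define the *cost* of a function $\Psi(\Theta,u)$ as the infimum of $\|S\|_{L^2}$ over complex random variables $S$ with $\mathbb E[S\mathbf e]=\Psi\varphi$ for all $\Theta,u$. Cost is a seminorm.

**Lemma 2.6.** *If $\operatorname{cost}(\partial_t\log\varphi)\le\varepsilon$ on an interval of length $t_0$, the laws at its endpoints are within total variation distance $\varepsilon t_0/2$.*

*Proof.* For a trigonometric polynomial $F$ with $|F|\le1$, we have $|\partial_t\mathbb E F(K,\mathbf y)|=|\mathbb E[SF]|\le\|S\|_{L^2}$. The norm of a finite signed measure is the supremum of its integrals against such $F$, by periodization and Fejér's theorem. ∎

Consider disjoint groups of columns, where group $j$ has size $d_j>L$ and a common eigenvalue $\lambda_j$. Put $E_j=R_j-I$. We use two kinds of *letters*, each with a *weight*:
$$Q=-\frac{s^2}Luu^\top\ \text{ has weight }1,\qquad E[e]=\sum_je_jE_j\ \text{ has weight }\ |e|_*=\Big(\sum_j\frac{|e_j|^2}{d_j-L}\Big)^{1/2}.$$

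**Lemma 2.7.** *Take a product of $\ell\ge1$ letters, with at most $L$ of each kind. The cost of its trace is at most $\sqrt{2\ell}\,(n+4L)^{\ell/2}$ times the product of the weights.*

*Proof.* Let $S$ be a function of the $z_i$ and $\xi_r$, and integrate out the $g_i$. Then $\mathbb E[S\mathbf e]/\varphi$ is the mean of $S$ under a product of normalized complex measures. Under these measures, $z_iz_i^\top-I$ has mean $R_i-I$, and $\xi_r\xi_r^\top-I$ has mean $Q$.

To construct $S$, replace the $r$-th occurrence of $Q$ by $\xi_r\xi_r^\top-I$. Expand the other letters, replace each $E_j$ by $z_iz_i^\top-I$ with $i$ in group $j$, and average over choices of distinct columns. The squared coefficients of the resulting sum add up to at most the product of the squared weights. Lemma 2.4 with $D_r=I_n$ completes the proof. ∎

*Proof of Theorem 2.2, lower bounds.* Use two groups, of sizes $d_1=\lfloor d/2\rfloor$ and $d_2=d-d_1$, with eigenvalues $\lambda_1=1-\sqrt{5v}$ and $\lambda_2=1$. Then $v_\Sigma\ge v$ and $p:=1/\lambda_1-1\asymp\sqrt v$. The null is $(\bar a,\bar b,s)=(5,0,1)$, under which $\zeta=0$.

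For each term of (1.2) we find an alternative within total variation $1/4$ of the null, with $\bar b$ of the order of that term truncated at $1$. Under it, $\zeta$ and $\zeta_\Sigma$ are $\gtrsim\bar b$ with probability at least $3/4$. Both lower bounds then follow from the two-point testing inequality.

*First term.* Take $s=1$ and $\bar a=5-\bar b(1+pd_1/d)$. The coordinates of $\sqrt d\,U^\top\tilde\beta$ have variances $5+\bar bpd_2/d$ and $5-\bar bpd_1/d$ in the two groups. Even if $\Sigma$ and $\tilde\beta$ are revealed, the Kullback–Leibler divergence from the null is $O(d\bar b^2v)$. So $\bar b=c\min\{1,(vd)^{-1/2}\}$ works.

*Second term.* We may assume $nv\le d$, since otherwise the first term dominates. Keep the same form of alternative. Under either hypothesis we can write $\tilde\beta=rU(e\cos\phi+e'\sin\phi)$, where $e,e'$ are coordinate vectors from the two groups and $(r,\phi)$ is a function of two independent chi-square variables.

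Use the same chi-square variables under both hypotheses. Then $|\phi'-\phi|\lesssim\bar bp$, and
$$r'^2-r^2=\bar bp\,(d_2\chi^2_{d_1}-d_1\chi^2_{d_2})/d^2,\qquad\text{so}\qquad \mathbb E(r'-r)^2\lesssim\bar b^2v/d .$$
Obtain $U'$ from $U$ by a rotation in the plane of $e,e'$ that makes the two regression vectors parallel. The matrix $U'$ is Haar and independent of the chi-square variables, and $\|\Sigma'-\Sigma\|_F\lesssim p|\phi'-\phi|$. The mean divergence between the coupled $n$-sample laws is $O(n\bar b^2(v^2+v/d))$. By convexity and Pinsker's inequality, $\bar b=c\min\{1,1/(v\sqrt n)\}$ works.

*Third term.* We may assume $n\le d$. Start at the null and move $(\bar a,\bar b,s^2)$ linearly so that
$$d_1c_1'=1/\lambda_1,\qquad d_2c_2'=-1,\qquad (s^2)'=-p .$$
Solving gives $\bar b'\asymp1/p$ and $|\bar a'|\lesssim1/p$. By (2.5), $2\partial_t\log\varphi=-u^\top(E_1/\lambda_1-E_2)u$. With $N_j=I-R_j^{-1}$,
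$$E_1/\lambda_1-E_2=R_1(N_1/\lambda_1-N_2-pN_1N_2)R_2,\qquad N_1/\lambda_1-N_2=-\frac{p\bar b}d\,uu^\top .$$
Therefore
$$2\partial_t\log\varphi=p\operatorname{tr}(uu^\top E_1E_2)+\frac{p\bar b}d\operatorname{tr}\big(uu^\top(I+E_1)uu^\top(I+E_2)\big).$$
Run the path for time $cp\min\{1,d/(vn^{3/2})\}$. For small $c$ we keep $\bar a\in[4,6]$, $\bar b\le1$ and $s^2\ge1/2$. Lemma 2.7 with $L=2$ bounds the cost by $O(pn^{3/2}/d)$, so Lemma 2.6 gives total variation at most $1/4$. The final value of $\bar b$ has the required order. ∎

## 3 Polynomial Estimator of Confounding Strength

By (2.4), an estimator of $\zeta$ needs an estimator of $\tau(\Sigma^{-1})$. We use $\hat\tau(p)$ for a polynomial $p$ that is close to $1/\lambda$ on $J$ and not too large on the boundary of (1.3).

> **Algorithm 1 (Estimation of confounding strength).**
> **Input:** samples $(x_i,y_i)$, the interval $J$, a tolerance $\eta>0$.
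> 1. Compute $\hat a$ and $\hat b$ from (2.1).
> 2. Fit a probability measure $\hat\nu$ on $J$ to a fixed number of the moments $\hat m_j$.
> 3. Select the polynomial $p$, of degree $O(\log d)$, that Section 3.1 assigns to $\hat\nu$.
> 4. Let $\hat\tau$ be $\hat\tau(p)$ clipped to $[1,1/h]$, and return $\hat\zeta=\hat b\hat\tau/(\hat a+\hat b\hat\tau)$.

The earlier guarantee is the following.

**Theorem 3.1 (Rendsburg et al., 2022).** *Let $\alpha,\beta$ have independent centered Gaussian entries with fixed positive variances. Suppose that $l/d$ converges, that $d/n\to\gamma\in(0,1)$, and that the spectrum of $\Sigma$ lies in $J$ and has a nondegenerate limiting distribution. Then $\zeta$ can be estimated consistently.*

We remove the restriction on $\gamma$ and determine the exponent. Neighborhoods of measures refer to the weak topology.

**Theorem 3.2.** *Let $d/n\to\gamma\in(0,\infty)$, and let $\eta>0$.*

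*(i) There is an estimator $\hat\zeta$, depending only on $h,\gamma,\eta$, with the following property. For every $v>0$ there is $C$ such that, in every model of $\mathcal M(v)$,*
$$\mathbb E|\hat\zeta-\zeta|\le C\big(d^{-1/2}+d^{-\omega(\nu_\Sigma,\gamma)+\eta}\big).$$

*(ii) For every probability measure $\nu$ on $J$ and every neighborhood $\mathcal U$ of $\nu$, there is $c>0$ such that*
$$\inf_{\hat\zeta}\ \sup_{\mathcal M:\ \nu_\Sigma\in\mathcal U}\mathbb E|\hat\zeta-\zeta|\ge c\big(d^{-1/2}+d^{-\omega(\nu,\gamma)-\eta}\big).$$

The function $\omega$ is continuous (Lemma 3.4), so the two exponents match at every nondegenerate $\nu$. We also locate the boundary of consistency.

**Theorem 3.3.** *Let $\mathcal U$ be a nonempty open set of probability measures on $J$ whose variances are bounded away from zero. As $d\to\infty$, the minimax risk in Theorem 3.2(ii) tends to zero if and only if $\liminf\log n/\log d\ge1$.*

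### 3.1 Theoretical properties of $\hat\zeta$

For a nonzero finite positive measure $\varrho$ on $J$, put $H_\varrho(w)=\int|w-\lambda|^{-2}d\varrho(\lambda)$. Let $W$ be planar Brownian motion started at $0$, let $t_J$ be its hitting time of $J$, and set
$$\omega(\varrho)=\Pr\big(H_\varrho(W_t)\le1\text{ for some }t<t_J\big).$$
Thus $\omega(\nu,\gamma)=\omega(\gamma\lambda^2\nu)$. It equals $1$ for $\gamma\le1$, because $H_{\gamma\lambda^2\nu}(0)=\gamma$.

The function $H_\varrho$ decreases in $|\operatorname{Im}w|$, increases on $(-\infty,h)$ and decreases on $(1,\infty)$. Off $J$ it is real-analytic with nonzero gradient.

**Lemma 3.4.** *The map $\varrho\mapsto\omega(\varrho)$ is weakly continuous.*

*Proof.* We claim that almost surely one of the following holds:

- (A) $H_\varrho(W_t)<1$ for some $t<t_J$.
- (B) $H_\varrho(W_t)>1$ for all $t\le t_J$.

If the path reaches $\{H_\varrho\le1\}$ before $t_J$, it enters $\{H_\varrho<1\}$ immediately, by the strong Markov property and the nonzero gradient.

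It remains to rule out that $H_\varrho(W_t)\le1$ first occurs at $t_J$. Almost surely $W_{t_J}$ is interior to $J$, so $t_J$ is the first zero of $\operatorname{Im}W$ after some rational time. For each fixed rational time, this zero is independent of $\operatorname{Re}W$. By time reversal, there is almost surely a time $t<t_J$ with $\operatorname{Re}W_t=W_{t_J}$. At that time $H_\varrho(W_t)\le H_\varrho(W_{t_J})$, which proves the claim.

For a fixed path, (A) is an open condition on $\varrho$. So is (B), because $H_\varrho(w)$ is jointly lower semicontinuous and the path is compact. Dominated convergence completes the proof. ∎

**Lemma 3.5.** *Suppose $\Omega=\{H_\varrho>1\}$ contains $J\cup\{0\}$. Then $\partial\Omega$ is an analytic Jordan curve. For some $\mu>0$ there is a conformal map $\psi$ from $\Omega$ onto the interior of the ellipse with foci $\pm1$ and semi-axes $\cosh\mu,\sinh\mu$. It is real on the real axis, extends holomorphically past $\partial\Omega$, maps $J$ onto $[-1,1]$, and satisfies $\psi(0)=\cosh(\mu\omega(\varrho))$.*

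*Proof.* By the monotonicity properties above, $\Omega$ is the region between two symmetric graphs over an interval. Its boundary is a regular level curve of $H_\varrho$.

Map $\Omega\setminus J$ conformally onto an annulus $\{1<|z|<e^\mu\}$ by $\Phi$, sending $\partial\Omega$ to the outer circle, with $\Phi(0)>0$. By uniqueness $\Phi$ commutes with conjugation, and by reflection it extends past $\partial\Omega$. The harmonic measure of $\partial\Omega$ is $\log|\Phi|/\mu$, so $\Phi(0)=e^{\mu\omega(\varrho)}$.

Put $\psi=(\Phi+1/\Phi)/2$. Its imaginary part tends to zero at $J$, so it extends across $J$ by Schwarz reflection. It maps $\Omega\setminus J$ bijectively onto the ellipse with $[-1,1]$ removed, and it maps $J$ into $[-1,1]$. Being an open map, it is injective on all of $\Omega$. Its image is simply connected, and so is the whole ellipse. ∎

Let $T_N$ be the Chebyshev polynomial, and put $B=T_N\circ\psi$ with $N=\lceil\log d/\mu\rceil$. By Lemma 3.5,
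$$|B|\le1\text{ on }J,\qquad |B|\asymp d\text{ on }\partial\Omega,\qquad B(0)\asymp d^{\omega(\varrho)},\qquad |B'(0)|\asymp Nd^{\omega(\varrho)}.\tag{3.1}$$
This function yields both the estimator and the hard instances.

*Proof of Theorem 3.2(i).* Fix a measure $\nu_0$, and let $\varrho=\max\{\gamma,1\}\lambda^2\nu_0+\theta\,\mathrm{Leb}_J$ with $\theta>0$. Lemma 3.5 applies to $\varrho$, and $H_{\gamma\lambda^2\nu_0}<1$ on $\partial\Omega$. Choose $\theta$ small. By Lemma 3.4, there is $c>0$ such that all $\nu$ near $\nu_0$ satisfy
$$\omega(\varrho)\ge\omega(\nu,\gamma)-\eta,\qquad \max_{\partial\Omega}H_{\gamma\lambda^2\nu}\le1-c .\tag{3.2}$$

Let $f(\lambda)=(1-B(\lambda)/B(0))/\lambda$. This function is holomorphic and bounded by $d^{O(1)}$ on a fixed neighborhood of $\bar\Omega$. By (3.1), it is within $O(d^{-\omega(\varrho)})$ of $1/\lambda$ on $J$, and it is $O(d^{1-\omega(\varrho)})$ on $\partial\Omega$.

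By the Bernstein–Walsh theorem (Ransford, 1995, §6.3), a holomorphic function bounded by $1$ on this neighborhood is within $Ce^{-c'k}$ on $\bar\Omega$ of a polynomial of degree $k$. So some polynomial $p$ of degree $O(\log d)$ is within $1/d$ of $f$ on $\bar\Omega$. By symmetry we may take its coefficients real.

Apply Lemma 2.5 with $\Gamma=\partial\Omega$. If $\nu_\Sigma$ satisfies (3.2), the sum over $r$ is bounded. Adding the bias gives
$$\mathbb E|\hat\tau(p)-\tau(\Sigma^{-1})|\lesssim d^{-\omega(\varrho)}\le d^{-\omega(\nu_\Sigma,\gamma)+\eta}.\tag{3.3}$$

It remains to choose $p$ from the data. By compactness, finitely many Wasserstein balls cover the probability measures on $J$, in such a way that (3.2) holds on each doubled ball for the construction at its center. Let $r_0$ be the smallest radius.

Moments determine measures on $J$. By compactness again, sufficiently close agreement in a fixed number of moments forces distance less than $r_0$. By Lemma 2.5 and Chebyshev's inequality, the fitted measure $\hat\nu$ is within $r_0$ of $\nu_\Sigma$ with probability $1-O(d^{-2})$. Use the polynomial of a ball that contains $\hat\nu$. On this event it is one of boundedly many polynomials that each satisfy (3.3). The result now follows from (2.4), since $\delta\lesssim d^{-1/2}$. ∎

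**Remark.** Once the polynomials are tabulated, the estimator has a randomized polynomial-time version, in the manner of color coding (Alon et al., 1995). Split the sample at random into $k=\deg p$ equal blocks, and use the $k$ block covariances in place of the matrices $x_ix_i^\top$. Dynamic programming over subsets of blocks evaluates this statistic with $O(k2^k)$ matrix products. Its conditional mean is $\hat\tau(p)$. Since $k(k-1)\cdots(k-r+1)\ge(k/e)^r$, the variance bound grows by a factor $O(e^k)=d^{O(1)}$. Averaging that many splits restores (3.3).

### 3.2 Optimality at every spectrum

We now fix $(\bar a,\bar b,s)=(5,1,1)$ and move eigenvalues. The response arises from the one with $\bar a=0$ by adding $N(0,5K/d)$ noise, which cannot increase total variation. So we may compute costs with $\bar a=0$, where $c_i=1/d$. Put
$$A(\lambda)=2\mathrm i\Theta\,(I+uu^\top/d-2\mathrm i\lambda\Theta)^{-1}=A(0)\,(I-\lambda A(0))^{-1}.$$
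This is $1/(w-\lambda)$ evaluated at $1/w=A(0)$. Identities among rational functions of $w$ therefore transfer to these matrices, and we write $F(A)$ for the matrix obtained from $F(w)$. If $N$ groups of size $d_*$ move, (2.5) becomes
$$2\partial_t\log\varphi=d_*\operatorname{tr}F_t(A),\qquad F_t(w)=\sum_{j=1}^N\frac{\lambda_j'(t)}{w-\lambda_j(t)} .\tag{3.4}$$

For coefficients $e$ on the groups, the definition of $R_j$ gives
$$A[e]:=\sum_je_j\lambda_jA(\lambda_j)=E[e]-\frac Ld\,Q\Big(\sum_je_j\,I+E[e]\Big),\qquad \Big|\sum_je_j\Big|\le\sqrt d\,|e|_* .$$
Suppose $n=O(d)$ and $L=O(\log d)$. When a product of such matrices is expanded and Lemma 2.7 is applied, the terms with $Q$ enlarge the bound by $1+O(L/\sqrt d)$ per factor. Hence, for $1\le r\le L$,
$$\operatorname{cost}\big(\operatorname{tr}A[e^{(1)}]\cdots A[e^{(r)}]\big)\le4\sqrt r\prod_{i=1}^r\sqrt{n+4L}\;|e^{(i)}|_* .\tag{3.5}$$

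To use (3.5) we must write $F_t$ as a small polynomial in the functions $1/(w-\lambda)$. Such representations are not unique, and the next lemma selects a good one. Write $\|\cdot\|_\rho$ for the supremum on the ball of radius $\rho$ in $\mathbb C^k$, and $\mathbb B$ for the open unit ball.

**Lemma 3.6.** *Let $G_2,\dots,G_k$ be quadratic polynomials on $\mathbb C^k$ whose differentials are independent on their common zero set $\mathcal V$. Suppose $\mathcal V\cap\mathbb B$ is nonempty and connected, and let $\rho<1$. There are a compact set $\mathcal K\subset\mathcal V\cap\mathbb B$ and constants $C,c>0$ with the following property. For $L\ge2$, every polynomial $P$ of degree at most $L$ agrees on $\mathcal V$ with a polynomial $\tilde P$ of degree at most $L$ such that*
$$\|\tilde P\|_\rho\le C\max_{\mathcal K}|P|+Ce^{-cL}\|P\|_1 .$$

*Proof.* We use two consequences of Cartan's Theorem B (Hörmander, 1990, Chapter VII). Every holomorphic function on $\mathcal V\cap\mathbb B$ extends to $\mathbb B$. Every holomorphic function on $\mathbb B$ that vanishes on $\mathcal V$ has the form $\sum_jG_jh_j$ with $h_j$ holomorphic.

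The open mapping theorem for Fréchet spaces makes both statements quantitative. Fix $\rho'\in(\rho,1)$. There is $\rho''\in(\rho',1)$ such that the $h_j$ can be chosen with $\|h_j\|_{\rho'}\le C\|\sum_jG_jh_j\|_{\rho''}$. There is also a compact set $\mathcal K$ such that $P|_{\mathcal V\cap\mathbb B}$ has an extension $F$ with $\|F\|_{\rho''}\le C\max_{\mathcal K}|P|$.

Write $P-F=\sum_jG_jh_j$ with $\|h_j\|_{\rho'}\le C\|P\|_1$. Let $\bar h_j$ be the Taylor polynomial of $h_j$ of degree $L-2$, and put $\tilde P=P-\sum_jG_j\bar h_j$. Cauchy's estimates give $\|\tilde P-F\|_\rho\le C(\rho/\rho')^L\|P\|_1$. ∎

*Proof of Theorem 3.2(ii).* For the term $d^{-1/2}$, fix any spectrum in $\mathcal U$ and compare $(\bar a,\bar b)=(5,0)$ with $(5,c/\sqrt d)$. Even when $\Sigma$ and $\tilde\beta$ are revealed, the divergence is $O(c^2)$, and we conclude as in Theorem 2.2. We may therefore assume $\omega(\nu,\gamma)+\eta<1/2$, which forces $\gamma>1$.

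*The path.* Take a small $\theta>0$ and then a large $k$. Let $q_1,\dots,q_k$ be a uniform grid of $J$. Round $\nu$ to the grid and mix it with weight $\theta$ of the uniform law on the grid. This gives masses $\pi_j\ge\theta/k$. Put
$$\gamma'=(1-\theta)^3\gamma,\qquad \rho_j=q_j\sqrt{\gamma'\pi_j},\qquad \varrho=\sum_j\rho_j^2\delta_{q_j}.$$
We may arrange that $\gamma'>1$, that $\rho_j\ge2/k$, and, by Lemma 3.4, that $\omega(\varrho)\le\omega(\nu,\gamma)+\eta$. Every $\lambda\in J$ then has a grid point with $|\lambda-q_j|\le\rho_j/2$. In particular, Lemma 3.5 applies to $\varrho$.

For $|t|\le1/2$, the equation $B=t$ has exactly $N$ solutions $\lambda_j(t)$ in $\Omega$. They are simple and lie in $J$. They satisfy $\lambda_j'=1/B'(\lambda_j)=O(1)$, since $|T_N'|\ge N\sqrt{1-t^2}$ where $T_N=t$. Give each $\lambda_j(t)$ multiplicity $d_*=\lfloor\theta d/N\rfloor$, give $q_j$ multiplicity $\lfloor(1-\theta)\pi_jd\rfloor$, and set the few remaining eigenvalues to $1$. For small $\theta$ and large $k$, the spectrum stays in $\mathcal U$.

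*The target moves.* Integrating $1/(w^2(B(w)-t))$ around $\partial\Omega$ gives
$$\frac d{dt}\sum_j\frac1{\lambda_j(t)}=-\frac{B'(0)}{(B(0)-t)^2}+O(1/d).$$
By (3.1), $\tau(\Sigma^{-1})$ changes by order $d^{-\omega(\varrho)}$ along the path. This is much larger than $d^{-1/2}$. By (2.3), the values of $\zeta$ at the two endpoints concentrate around points separated by order $d^{-\omega(\varrho)}$. It remains to show that the total variation distance tends to zero.

*The data do not move.* For $w$ outside $\bar\Omega$, the residue theorem gives
$$F_t(w)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\frac{dz}{(B(z)-t)(w-z)}.$$
So $F_t=O(1/d)$ on each compact subset of the exterior of $\bar\Omega$ in the Riemann sphere.

Let $Z(w)=(\rho_j/(w-q_j))_{j\le k}$, so that $\|Z(w)\|^2=H_\varrho(w)$. Its image, including $Z(\infty)=0$, is the common zero set $\mathcal V$ of
$$G_j(z)=\frac{z_j}{\rho_j}\Big(1-(q_j-q_1)\frac{z_1}{\rho_1}\Big)-\frac{z_1}{\rho_1},\qquad j=2,\dots,k .$$
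The bracket cannot vanish on $\mathcal V$, so the differentials are independent. The map $Z$ identifies the exterior of $\bar\Omega$ with $\mathcal V\cap\mathbb B$.

Take $L=\lceil C_1\log d\rceil$ with $C_1$ large. Expand each term of $F_t$ around a grid point $q=q_j$ with $|\lambda-q|\le\rho_j/2$:
$$\frac1{w-\lambda}=\sum_{r=1}^{L-1}\frac{(\lambda-q)^{r-1}}{(w-q)^r}+\Big(\frac{\lambda-q}{w-q}\Big)^{L-1}\frac1{w-\lambda}.$$
The ratio $(\lambda-q)/(w-q)$ is $Z_j(w)$ times a scalar of modulus at most $1/2$. Thus $F_t=P\circ Z+\mathcal R$, where $P$ is a polynomial of degree less than $L$ with $P(0)=0$ and $\|P\|_1\lesssim N$, and where $|\mathcal R|\le d^{-2}$ outside $\Omega$. Apply Lemma 3.6 with $\rho=1-\theta/2$. It replaces $P$ by a polynomial $\tilde P$ with $\tilde P(0)=0$ and $\|\tilde P\|_\rho\lesssim1/d$.

For a unit vector $e\in\mathbb C^k$, the matrix $\langle Z(A),e\rangle$ equals $A[e']$ with $e_j'=\bar e_j\sqrt{\gamma'\pi_j}$ on the grid groups. Uniformly in $e$,
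$$(n+4L)\,|e'|_*^2\to\frac{\gamma'}{(1-\theta)\gamma}=(1-\theta)^2 .$$
By (3.5), $\operatorname{tr}\langle Z(A),e\rangle^r$ has cost at most $4\sqrt r\,(1-3\theta/4)^r$. The same inequality bounds the cost of $\operatorname{tr}\mathcal R(A)$ by $C2^{-L}N\sqrt{LN}\le d^{-2}$.

By the Cauchy formula in the ball (Rudin, 1980, §3.2), the homogeneous part of $\tilde P$ of degree $r$ is
$$\tilde P_r(z)=\binom{r+k-1}r\int\tilde P_r(e)\,\langle z,e\rangle^r\,de,$$
where $de$ is the uniform probability measure on the unit sphere. Also $|\tilde P_r(e)|\le\rho^{-r}\|\tilde P\|_\rho$. Hence
$$\operatorname{cost}(\operatorname{tr}F_t(A))\lesssim\frac1d\sum_{r\ge1}\binom{r+k-1}r\sqrt r\Big(\frac{1-3\theta/4}{1-\theta/2}\Big)^r+\frac1{d^2}\lesssim\frac1d .$$
By (3.4) and Lemma 2.6, the total variation distance is $O(d_*/d)=O(1/N)$, which tends to zero. ∎

*Proof of Theorem 3.3.* Suppose $\liminf\log n/\log d\ge1$. Then $\delta\to0$, and by Lemma 2.5 the estimator $\hat\tau(p)$ is uniformly consistent for every fixed $p$. Weierstrass approximation of $1/\lambda$ on $J$, together with (2.4), shows that the minimax risk tends to zero.

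Otherwise $n\le d^{1-\epsilon}$ along a subsequence, for some $\epsilon>0$. Fix $N>2/\epsilon$, let $\psi$ map $J$ affinely onto $[-1,1]$, and put $B=T_N\circ\psi$. As before, give each solution of $B=t$ multiplicity $\lfloor\theta d/N\rfloor$. Take $\theta$ small and fix the other eigenvalues so that the spectrum stays in $\mathcal U$.

Now $B$ is a polynomial, so $F_t=1/(B-t)$ is a constant multiple of $\prod_j(w-\lambda_j)^{-1}$. By (3.5) with $L=N$, the total variation distance is $O(d(n/d)^{N/2})\to0$. Meanwhile $\frac d{dt}\sum_j1/\lambda_j=-B'(0)/(B(0)-t)^2$ has constant sign and does not depend on $d$. So the values of $\zeta$ at the endpoints concentrate around points a fixed distance apart. ∎

## 4 Examples

The Green function of $J$ with pole at infinity is $g(w)=\operatorname{arccosh}\frac{|w-h|+|w-1|}{1-h}$. By optional stopping, the probability of reaching a circle around $J\cup\{0\}$ before $J$ lies between $g(0)/\max g$ and $g(0)/\min g$, with the extrema taken on the circle.

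For $\gamma\ge1$, the set (1.3) contains $\{|w-1|\ge\sqrt\gamma\}$ and avoids $\{|w|<h\sqrt\gamma-1\}$. For every $\nu$ it follows that
$$\omega(\nu,\gamma)>\frac12\quad\text{if }\sqrt\gamma<\frac{4h}{1-h},\qquad\qquad \omega(\nu,\gamma)\sim\frac2{\log\gamma}\log\frac{1+\sqrt h}{1-\sqrt h}\quad\text{as }\gamma\to\infty .$$
With condition number $2$, for instance, the rate $d^{-1/2}$ holds for all $\gamma<16$.

The exponent also depends on the shape of the spectrum. Take $h=1/10$ and $\gamma=16$. For a point mass at $h$, the complement of (1.3) is a disc that $J$ slits along a radius. A square-root map gives $\omega=\frac4\pi\arctan\gamma^{-1/4}\approx0.59$. For a point mass at $1$, the circle bounds give $0.21<\omega<0.24$. By Lemma 3.4, the optimal rate is $d^{-1/2}$ for nondegenerate spectra near the first measure, and slower than $d^{-1/4}$ for those near the second.

## 5 Conclusion

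We determined the sample complexity of detecting and of measuring confounding under independent mechanisms. At fixed anisotropy, detection needs order $d^{2/3}$ samples, whereas consistent estimation of confounding strength needs $d^{1-o(1)}$. In the proportional regime we found the optimal exponent at every spectrum, including the previously open range $d\ge n$. The analysis assumes Gaussian data and a known interval containing the eigenvalues, and the lower bounds use noise comparable to the signal. When $\omega\le1/2$, our bounds determine the exponent but leave subpolynomial factors open.
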